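# Limits of Conductance Guarantees in Connected Subgraph Detection

Claude

*Autonomous unpublished manuscript*

## Abstract

Aksoylar, Orecchia and Saligrama relax the search for an anomalous subgraph of conductance γ to a semidefinite program whose solutions have connected support. We ask how much conductance any efficient method can guarantee, with volumes measured in the input graph, as in their formulation.

For their anchored constraint, no constant can be guaranteed unless P = NP. Even if a set of conductance γ₀, an absolute constant, has positive score, it is NP-hard to find a set of any fixed positive conductance with positive score.

For the unanchored problem of finding a subgraph of large volume, we determine the answer up to the constant in the exponent. Suppose that a subgraph of volume at least K has conductance γ, where K is at least twice the maximum degree. In polynomial time we find one of volume above K/2 and conductance exp(−O(1/γ)). For small constant γ this exponential loss is necessary unless P = NP, even if the volume may shrink by a factor n^{1−ε}.

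## 1. Introduction

Disease outbreaks and network intrusions tend to occupy well-connected regions of a graph. A scan statistic looks for such a region by maximizing a score over a family of vertex sets. Aksoylar et al. (2017), henceforth AOS, describe this family by a conductance constraint anchored at a root. They replace it with a spectral constraint through a Cheeger inequality and relax the result to a semidefinite program (SDP).

The SDP is designed for sets of conductance γ, but its rounding guarantee (AOS, Theorem 3.3) is only that the support is connected. Cheeger's inequality suggests that a better rounding or relaxation might return a high-scoring set of conductance about γ². We show that this is impossible unless P = NP. Choosing a subgraph costs far more conductance than certifying a given one.

* **Anchored sets.** There is an absolute constant γ₀ for which no polynomial-time algorithm can turn a promise of conductance γ₀ into any constant conductance while retaining a positive score, unless P = NP. If NP has no quasi-polynomial algorithms, even conductance $2^{-(\log n)^{1-\varepsilon}}$ is unattainable (Corollary 3.6).
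* **Large unanchored sets.** Now drop the root and ask only for large volume. For small constant γ, it is NP-hard to turn conductance γ into $\exp(-c/\gamma)$, where $c>0$ is absolute. This holds when all degrees are within a factor 6 of each other, and with a loss of $n^{1-\varepsilon}$ in volume (Corollary 3.8).
* **A matching algorithm.** For the second problem we attain conductance $\exp(-O(1/\gamma))$ and lose a factor 2 in volume, provided the target volume is at least twice the maximum degree (Theorem 4.1). For a promised spectral gap τ, the matching bounds are $\exp(-\Theta(1/\sqrt\tau))$.

The lower bounds concern worst-case inputs. They make no claim about the power of tests under random noise.

### 1.1. Related Work

Linear matrix inequalities for connected subgraph detection were developed by Qian et al. (2014) and Qian & Saligrama (2014). The latter normalize cuts by cardinality. Our unanchored instances are nearly regular, so that lower bound also applies to their notion after scaling by the degree.

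The closest result is due to Oveis Gharan & Rezaei (2015). Suppose a regular graph has an induced subgraph on $\delta n$ vertices with spectral gap τ, normalized by the degree. Their SDP rounding finds one on $\Omega(\delta n)$ vertices with gap $\tau\exp(-O(1/\tau))/\log^2(1/\delta)$. We remove the dependence on δ, replace $1/\tau$ by $1/\sqrt\tau$ in the exponent, and prove the new exponent optimal. We know of no earlier hardness result that excludes a polynomial loss for this problem.

Krivelevich (2018) finds large expanders under a local sparsity assumption. Peng & Shen (2026) study the query complexity of testing for them in bounded-degree graphs. Louis et al. (2013) rule out a Cheeger-type guarantee for the vertex expansion of a given graph, assuming the Small-Set Expansion Hypothesis.

Our reductions start from Label Cover and use its standard list-decoding argument. Lemma 3.2 is a form of the inequality of Loomis & Whitney (1949). The algorithm uses recursive spectral partitioning (Kannan et al., 2004) and multiplicative weights (Arora et al., 2012). Cutting a graph into ranges of comparable weight is a known way to pass from unweighted to weighted separators (see Romero et al., 2021). We smooth these cuts as in the IMS localization formula (Simon, 1983).

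## 2. Subgraph Detection with Conductance Constraints

Let $G=(V,E)$ be a simple unweighted graph on $n$ vertices, none of them isolated. We write $d_i$ for the degree of $i$ **in $G$**, $\mathrm{Vol}(T)=\sum_{i\in T}d_i$, and $G_S=(S,E_S)$ for the subgraph induced by $S$. Given observations $x\ge0$, the elevated mean score of $S$ is $\sum_{i\in S}x_i/\sqrt{|S|}$.

For $|S|\ge2$ and a root $r\in S$, the anchored and unanchored conductances are

$$\phi_r(S)=\min_{\emptyset\ne T\subseteq S\setminus\{r\}}\frac{|E(T,S\setminus T)|}{\mathrm{Vol}(T)},\qquad \phi(S)=\min_{\emptyset\ne T\subsetneq S}\frac{|E(T,S\setminus T)|}{\min\{\mathrm{Vol}(T),\mathrm{Vol}(S\setminus T)\}}.$$

Constraint (4) of AOS is $\phi_r(S)\ge\gamma$. Equivalently, all $i\in S\setminus\{r\}$ can simultaneously send $d_i$ units of flow to $r$ inside $G_S$ with congestion $1/\gamma$.

The spectral gap $\lambda(S)$ is the largest λ such that, for all $y\in\mathbb R^S$,

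$$\sum_{ij\in E_S}(y_i-y_j)^2\ \ge\ \lambda\,\min_{c\in\mathbb R}\sum_{i\in S}d_i(y_i-c)^2. \tag{1}$$

Cheeger's inequality (see Chung, 1997), applied to $G_S$ with loops that restore the degrees, gives

$$\phi(S)^2/2\le\lambda(S)\le2\phi(S). \tag{2}$$

It is constructive. Given a rational $\lambda_0>0$, in polynomial time one either certifies $\lambda(S)\ge\lambda_0$ or finds a cut of $S$ with conductance at most $\sqrt{2\lambda_0}$.

## 3. Lower Bounds

We use the following consequence of the PCP theorem (Arora et al., 1998) and parallel repetition (Raz, 1998), in the regular form of Feige (1998).

**Theorem 3.1 (Label Cover).** *There is a constant $\alpha>0$ such that, for every integer $k\ge1$, a 3-CNF formula of size $N$ can be mapped in time $N^{O(k)}$ to*

* *a bipartite graph $(X,Y,F)$ in which vertices on the same side have equal degrees,*
* *nonempty sets $A_u\subseteq\{0,1\}^{3k}$ for $u\in X$, and*
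* *maps $\pi_e:\{0,1\}^{3k}\to\{0,1\}^k$ for $e\in F$, each reading $k$ distinct coordinates.*

*Labels $a_u\in A_u$ and $b_v\in\{0,1\}^k$ satisfy $e=(u,v)$ if $\pi_e(a_u)=b_v$. If the formula is satisfiable, some labeling satisfies every edge. Otherwise no labeling satisfies more than a $2^{-\alpha k}$ fraction of the edges.*

Put $g=|F|$ and $\eta=2^{-\alpha k/13}$. Every degree of $(X,Y,F)$ divides $g$, and we may assume $g\ge4$.

### 3.1. Valves and Links

We build a graph of depth $O(k)$ whose ends can be joined by a well-connected subgraph only if the formula is satisfiable. The difficulty is that a subgraph may use a small part of each gadget. The following gadget makes such partial use cheap to cut.

A *block* is an independent set of $g$ vertices. For $m$ dividing $g$, a *valve of width $m$* consists of input blocks $I_1,\dots,I_m$, output blocks $O_1,\dots,O_m$, and $m^2$ *cells* $C_{ij}$ of $g/m$ vertices each. Every vertex of $C_{ij}$ is adjacent to all of $I_i\cup O_j$. To *close* a valve in $G_S$ is to delete edges so that no cell vertex retains neighbors on both sides.

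**Lemma 3.2.** *A valve of width $m$ containing $s$ vertices of $S$ can be closed by deleting at most $gs\sqrt{s/(mg)}$ edges.*

A *tree of blocks* is a complete binary tree with each node replaced by a block and each edge by a complete bipartite graph. The *link* has layers $V_0,\dots,V_\ell$, where $\ell=6k+6$, and consists of the following parts.

1. **Entry valve** (layers 0 to 2). This is a valve of width $g$, with inputs and outputs indexed by $F$.
2. **Selection trees** (layers 2 to $3k+2$). Output $e$ of the entry valve is the root of a tree of blocks of depth $3k$. Its leaves are indexed by $\{0,1\}^{3k}$.
3. **Projection trees** (leaves in layer $3k+4$, roots in layer $5k+4$). For each $e\in F$ and $b\in\{0,1\}^k$ there is a tree of blocks of depth $2k$. Its leaves are indexed by $\pi_e^{-1}(b)$, and its root is called $(e,b)$.
4. **Merging trees** (leaves in layer $5k+6$, roots in layer $\ell$). For each $e\in F$ there is a tree of blocks of depth $k$, with leaves indexed by $\{0,1\}^k$.
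5. **Left valves** (cells in layer $3k+3$). For $u\in X$ and $a\in A_u$, valve $(u,a)$ has width $\deg(u)$. For each $e\ni u$, leaf $a$ of the selection tree of $e$ is an input, and leaf $a$ of the projection tree rooted at $(e,\pi_e(a))$ is an output.
6. **Right valves** (cells in layer $5k+5$). For $v\in Y$ and $b\in\{0,1\}^k$, valve $(v,b)$ has width $\deg(v)$. For each $e\ni v$, block $(e,b)$ is an input, and leaf $b$ of the merging tree of $e$ is an output.

The link has $n_0=N^{O(k)}$ vertices, and its edges join consecutive layers. All degrees lie in $[g,3g]$. The end layers have $g^2$ vertices each, of degree $g$ in $V_0$ and $2g$ in $V_\ell$.

**Lemma 3.3.** *If the formula is satisfiable, there is a set $R\supseteq V_0\cup V_1\cup V_2\cup V_\ell$ with exactly $g^2$ vertices in each layer, such that any two consecutive layers of $R$ induce a $g$-regular bipartite graph.*

**Lemma 3.4.** *If the formula is unsatisfiable, then in the subgraph induced by any $s$ vertices of the link:*

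*(i) deleting at most $\eta g(4s+g^2)$ edges separates $V_2$ from $V_\ell$;*

*(ii) deleting at most $5\eta^{1/3}gs$ edges separates $V_0$ from $V_\ell$.*

The exponential gap comes from these two lemmas. A label takes $O(k)$ layers to select and erase, whereas an inconsistent selection leaves a cut of relative size $2^{-\Omega(k)}$.

### 3.2. Anchored Conductance

With a root, we can remove the cost of the depth by letting the link branch slowly toward the root.

**Theorem 3.5.** *There is an absolute constant $\gamma_0>0$ such that, for every $k$, a formula of size $N$ can be mapped in time $N^{O(k)}$ to a graph with two vertices $r,t$ and the following properties.*

* *If the formula is satisfiable, some $S\ni r,t$ has $\phi_r(S)\ge\gamma_0$.*
* *Otherwise every $S\ni r,t$ has $\phi_r(S)\le2\eta^{1/8}$.*

Let $x$ be the indicator of $t$. A set then has positive score exactly when it contains $t$, which gives the following.

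**Corollary 3.6.** *Suppose we are promised that some set with $\phi_r\ge\gamma_0$ has positive score. For every constant $\gamma'>0$, it is NP-hard to find a set with $\phi_r\ge\gamma'$ and positive score. Unless $\mathrm{NP}\subseteq\mathrm{DTIME}(2^{\mathrm{polylog}\,N})$, no polynomial-time algorithm achieves this with $\gamma'=2^{-(\log n)^{1-\varepsilon}}$, for any fixed $\varepsilon\in(0,1)$.*

The objective matrix $xx^\top$ is nonnegative here. The corollary therefore applies in the case where the AOS relaxation has a rank-one optimum (AOS, Theorem 3.4).

### 3.3. Large Subgraphs without an Anchor

Corollary 3.6 uses a score concentrated on one vertex. An exponential loss persists when the objective is just the size or volume of the set.

**Theorem 3.7.** *There is an absolute constant $c_1>0$ such that, for every $\varepsilon\in(0,1)$ and $k$, a formula of size $N$ can be mapped in time $N^{O(k/\varepsilon)}$ to an $n$-vertex graph with degrees in $[g,6g]$ and the following properties.*

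* *If the formula is satisfiable, some $S$ with $|S|\ge n^{1-\varepsilon}$ has $\phi(S)\ge c_1/k$.*
* *Otherwise every $S$ with $|S|\ge n^{\varepsilon}$ has $\phi(S)\le30\eta^{1/3}$.*

**Corollary 3.8.** *There are absolute constants $c,\gamma_1>0$ such that the following holds for all fixed $\varepsilon\in(0,1)$ and $0<\gamma\le\gamma_1$. Given $G$ and $K$, with the promise that some set of volume at least $K$ has $\phi\ge\gamma$, it is NP-hard to find a set of volume at least $K/n^{1-\varepsilon}$ with $\phi\ge\exp(-c/\gamma)$.*

*For fixed $0<\tau\le\gamma_1^2$, the same holds with promise $\lambda\ge\tau$ and goal $\lambda\ge\exp(-c/\sqrt\tau)$.*

## 4. A Matching Algorithm

**Theorem 4.1.** *There is an absolute constant $C$ and a deterministic algorithm, running in time $\mathrm{poly}(n,1/\tau)$, with the following guarantee. Let $\tau\in(0,1]$ and $K\ge2\max_i d_i$. If some $S^*$ has $\mathrm{Vol}(S^*)\ge K$ and $\lambda(S^*)\ge\tau$, the algorithm returns $S$ with*

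$$\mathrm{Vol}(S)>K/2,\qquad\lambda(S)\ge\exp(-C/\sqrt\tau).$$

*By (2), the promise $\phi(S^*)\ge\gamma$ yields $\phi(S)\ge\exp(-O(1/\gamma))$.*

The algorithm maintains vertex weights and partitions each range of comparable weight. If it meets no large expander, it produces a short list of weight updates, one of which moves the weights toward $S^*$. Set

$$W=\lceil4/\sqrt\tau\rceil,\quad\beta=\lceil\ln(81/\tau)\rceil,\quad Q=e^\beta,\quad B=\lceil Qe^{2W}\rceil,\quad\rho=\frac{\tau e^{-2W}}{32}.$$

Let $\lambda_0$ be $\rho^2/(2(1+\log_2B)^2)$ rounded down to a power of two. Then $\lambda_0\ge\exp(-C/\sqrt\tau)$.

### 4.1. Partitioning a State

A *state* is a vector $h\in\mathbb R^V$. It defines weights $w(P)=\sum_{i\in P}d_ie^{h_i}$, with total $\Phi=w(V)$. It also defines *windows* $U_j=\{i:|h_i/W-j|<1\}$ for $j\in\mathbb Z$. Each vertex lies in at most two windows.

To *process* a state, start from the trivial partition of each nonempty window. While a part $P$ of some $U_j$ has

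$$\mathrm{Vol}(P)>\max\{K/2,\ \mathrm{Vol}(U_j)/B\},$$

output $P$ and halt if $\lambda(P)\ge\lambda_0$. Otherwise split $P$ along a cut of conductance at most $\sqrt{2\lambda_0}$. The assumption on $K$ ensures $|P|\ge2$.

Suppose nothing is output. Let $\chi(s)=\cos(\pi s/2)$ for $|s|<1$, and $\chi(s)=0$ otherwise. For each final part $P$ of $U_j$, define

$$y^P_i=\chi(h_i/W-j)\,\mathbf 1[i\in P].$$

Give each edge $e=ii'$ the length $s_e=\sum_P(y^P_i-y^P_{i'})^2$, summing over the parts of all windows. Assign $e$ to an endpoint with the smaller value of $h$. Let $q_i$ be the total length assigned to $i$, divided by $d_i$.

**Lemma 4.2.** *We have $0\le q_i\le2$ and $\sum_id_ie^{h_i}q_i\le\tau\Phi/4$. Moreover, the final parts of volume above $K/2$ can be grouped into at most $3Q$ bins, each of weight at most $2\Phi/Q$.*

### 4.2. Updating the Weights

We allow two kinds of moves from a processed state.

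* The *smooth move* replaces $h$ by $h+q/4$, at cost $\tau/25$.
* A *boost* adds β to $h$ on the union of the parts in one bin, at cost $\beta/4$.

Progress is measured by the relative entropy

$$\Psi(h)=\ln\frac{\Phi}{\mathrm{Vol}(S^*)}-\frac1{\mathrm{Vol}(S^*)}\sum_{i\in S^*}d_ih_i .$$

By Jensen's inequality $\Psi\ge0$. Also $\Psi(0)\le\Psi_0:=\ln(\mathrm{Vol}(V)/K)$.

**Lemma 4.3.** *If processing a state produces no output, some move decreases Ψ by at least its cost.*

The algorithm cannot tell which move this is. It therefore processes every state reachable from $h=0$ by moves of total cost at most $\Psi_0$. The costs are chosen so that there are only polynomially many such sequences. The boosts let us stop partitioning at volume $\mathrm{Vol}(U_j)/B$, and this is what makes $\lambda_0$ independent of $n$.

## 5. Conclusion

Unless P = NP, the connectivity guarantee of AOS cannot be upgraded to constant anchored conductance while keeping any approximation of the score. For large unanchored subgraphs and small constant γ, the best efficient guarantee is $\exp(-\Theta(1/\gamma))$.

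Two questions remain. A shortest $r$–$t$ path has volume at most $3n$, and hence anchored conductance at least $1/(3n)$. We do not know whether a polynomial loss in $n$ is necessary. Also, the running time in Theorem 4.1 has a large exponent, and a nearly linear algorithm with the same guarantee would be useful.

# Appendix

### Proof of Lemma 3.2

*Proof.* Let $r_i=|S\cap I_i|$ and $c_j=|S\cap O_j|$. For each vertex of $S\cap C_{ij}$, delete its edges on the side where it has fewer. This costs $\min(r_i,c_j)\le\sqrt{r_ic_j}$. There are at most $s$ such vertices, and at most $g/m$ in each cell. By Cauchy–Schwarz, the total cost is at most

$$\sqrt s\,\Big(\frac gm\sum_{i,j}r_ic_j\Big)^{1/2}\le\sqrt{g/m}\;s^{3/2}.\qquad\square$$

### Proof of Lemma 3.3

*Proof.* Fix a labeling that satisfies every edge. Put in $R$ the entry valve and all valves $(u,a_u)$ and $(v,b_v)$. For each $e=(u,v)$, add three paths of blocks:

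* the path from the root to leaf $a_u$ in its selection tree;
* the path from leaf $a_u$ to the root $(e,b_v)$ in a projection tree, which exists because $\pi_e(a_u)=b_v$;
* the path from leaf $b_v$ to the root in its merging tree.

In each layer of blocks, $R$ has one block per edge of $F$, hence $g^2$ vertices. A valve of width $m$ has $mg$ cell vertices, and the widths of the chosen valves in each cell layer sum to $g$. So these layers also have $g^2$ vertices. Two adjacent blocks induce a $g$-regular bipartite graph, and so does each half of a valve. Between consecutive layers of $R$, these graphs are disjoint and cover both layers. □

### Proof of Lemma 3.4

*Proof.* Let $S$ be the given set. Call a left or right valve of width $m$ *heavy* if it contains more than $\eta^2mg$ vertices of $S$. For $z\in X\cup Y$, let $\Gamma_z$ be the set of labels whose valve at $z$ is heavy. The left and right valves are pairwise disjoint, so

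$$\sum_{(u,v)\in F}(|\Gamma_u|+|\Gamma_v|)=\sum_z\deg(z)|\Gamma_z|\le\frac{s}{\eta^2g}. \tag{3}$$

We delete three sets of edges.

**(a)** Close every left or right valve that is not heavy. By Lemma 3.2, this costs at most $\eta gs$.

**(b)** For each $e=(u,v)$ with $|\Gamma_u|>\eta^{-3}$, delete the at most $2g^2$ edges between the root of its selection tree and the two children. By (3) there are at most $\eta s/g$ such $e$. The cost is at most $2\eta gs$.

**(c)** For every other $e=(u,v)$ and every $b\in\pi_e(\Gamma_u)\cap\Gamma_v$, delete the at most $g^2$ edges from block $(e,b)$ to the cells of valve $(v,b)$.

Each $e$ costs at most $\eta^{-3}g^2$ in (c). By (3), at most $\eta^4s/g$ edges of $F$ have $|\Gamma_v|>\eta^{-6}$, and together they cost at most $\eta gs$. To count the remaining edges with nonzero cost, label each $z$ independently and uniformly from $\Gamma_z$, or arbitrarily if $\Gamma_z$ is empty. Each such edge is satisfied with probability at least $\eta^9$. No labeling satisfies more than $\eta^{13}g$ edges, so there are at most $\eta^4g$ of them. They cost at most $\eta g^3$.

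In total we have deleted at most $\eta g(4s+g^2)$ edges.

Suppose that a path from $V_2$ to $V_\ell$ survives. Take a subpath from layer 2 to layer $5k+6$ whose interior lies strictly between these layers. Each connected component of the intermediate layers belongs to a single $u\in X$: it lies within the selection and projection trees of edges at $u$ and their adjacent cells. Let $u$ correspond to the interior of our subpath. The first edge survived (b), so $|\Gamma_u|\le\eta^{-3}$.

After its last visit to layer $3k+2$, the subpath passes through a cell vertex to an output of some valve $(u,a)$. By (a), $a\in\Gamma_u$. Its last two edges pass from a block $(e,b)$, with $e=(u,v)$, through a cell vertex to an output of valve $(v,b)$. Thus $b\in\Gamma_v$.

Between these two crossings, the subpath stays in layers $3k+3$ to $5k+5$. Each component of those layers is one projection tree with its adjacent cells. Hence $\pi_e(a)=b$. But then the edge on which the subpath leaves $(e,b)$ was deleted in (c). This contradiction proves (i).

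For (ii), if $s\le\eta^{2/3}g^2$, close the entry valve at cost at most $\eta^{1/3}gs$. Otherwise $\eta g^2\le\eta^{1/3}s$, and (i) costs at most $5\eta^{1/3}gs$. □

### Proof of Theorem 3.5

*Proof.* Fix an integer $p\ge\max\{3,624/\alpha\}$. Take $\mu_j=2^{\lfloor j/p\rfloor}$ copies of layer $V_j$, indexed by binary strings of length $\lfloor j/p\rfloor$. For each link edge $zz'$ with $z\in V_j$ and $z'\in V_{j+1}$, join $(z,\sigma)$ to $(z',\sigma')$ whenever σ is a prefix of $\sigma'$, possibly equal to it. Connect every vertex in the last layer to a new root $r$ by $g$ paths of length two, each with its own new midpoint.

Layers 0, 1 and 2 have a single copy. Let $t$ be any vertex of $V_0$. Copies of link vertices have degrees in $[g,6g]$. With $\mu=\mu_\ell$ and $\ell\le12k$, we have

$$d_r=\mu g^3,\qquad\mu^2\le2^{24k/p}\le\eta^{-1/2}.$$

*Satisfiable case.* Let $S$ consist of $r$, all midpoints, and all copies of the set $R$ of Lemma 3.3. Each copy of a vertex of $R$ injects $6g$ units of flow. It divides these, and all the flow it receives, equally among its forward edges in $G_S$.

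Consecutive layers of $S$ induce biregular graphs, so all forward edges from one layer carry equal flow. There are at least $g^3\mu_j$ such edges from layer $j$. Together they carry

$$6g^3\sum_{i\le j}\mu_i\le12p\,g^3\mu_j$$

units, so each carries at most $12p$. Each midpoint forwards its flow to $r$ and adds two units of its own. Thus every vertex sends at least its degree to $r$, with congestion at most $12p+2$. We take $\gamma_0=1/(12p+2)$.

*Unsatisfiable case.* Let $S\ni r,t$ have $\varphi=\phi_r(S)>0$, and note that $\varphi\le1$. We apply the conductance constraint four times.

First, the set $\{t\}$ shows that $t$ has at least $\varphi g$ neighbors in $S$.

Second, let $T_1$ be the part of $S$ in the input block of $t$ and in the $g$ cells adjacent to that block. Then $\mathrm{Vol}(T_1)\ge\varphi g^2$, so at least $\varphi^2g^2$ edges of $G_S$ leave $T_1$. They all end in $V_2$. The cells of the entry valve are single vertices, so each vertex of $V_2$ has at most one neighbor in $T_1$. Hence

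$$|S\cap V_2|\ge\varphi^2g^2. \tag{4}$$

Third, the set $S\setminus\{r\}$ has volume at most $d_r/\varphi$. The projection of $S$ to the link, obtained by dropping $r$, the midpoints and the copy indices, therefore has $s\le\mu g^2/\varphi$ vertices. By Lemma 3.4(i), at most $5\eta\mu g^3/\varphi$ edges separate $V_2$ from $V_\ell$ in this projection. Delete all their copies from $G_S$. Each has at most μ copies.

Finally, let $T_2$ be the set of vertices still reachable from $S\cap V_2$. It misses the last layer, since a path to that layer would project to a walk avoiding the separator. So $r\notin T_2$. Every edge of $G_S$ leaving $T_2$ was deleted, and (4) gives

$$\varphi^3g^3\le\varphi\,\mathrm{Vol}(T_2)\le5\eta\mu^2g^3/\varphi .$$

Thus $\varphi^4\le5\eta^{1/2}$, and $\varphi\le2\eta^{1/8}$. □

### Proof of Corollary 3.6

*Proof.* Choose a constant $k$ with $2\eta^{1/8}<\gamma'$. A set containing $r$ and $t$ with $\phi_r\ge\gamma'$ then exists only if the formula is satisfiable, and a maximum flow computation verifies such a set. An algorithm as described would therefore decide satisfiability.

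For the second claim, take $k=\lceil(\log N)^A\rceil$. The reduction takes quasi-polynomial time, and $\log n=O(k^{1+1/A})$. For a large enough constant $A$ and large $N$, we get $2\eta^{1/8}<2^{-(\log n)^{1-\varepsilon}}$. □

### Proof of Theorem 3.7

*Proof.* We use explicit cubic expanders (see Alon, 2021). There is a constant $\kappa>0$ such that, for every large even $M$, one can construct in polynomial time a simple cubic graph $H$ on $M$ vertices in which every set $T$ of at most $M/2$ vertices has at least $\kappa|T|$ outgoing edges. Take $M=2n_0^{\lceil2/\varepsilon\rceil}$.

Replace each vertex of $H$ by a *hub* of $g^2$ vertices. Replace each edge by a copy of the link, identifying $V_0$ with one hub and $V_\ell$ with the other. Degrees lie in $[g,6g]$, and $Mg^2\le n\le\frac32Mn_0$. In particular $n^\varepsilon\ge n_0^2\ge36n_0$.

*Unsatisfiable case.* Let $|S|\ge n^\varepsilon$, and apply Lemma 3.4(ii) in every link. Each vertex belongs to at most three links, so we delete at most $15\eta^{1/3}g|S|\le15\eta^{1/3}\mathrm{Vol}(S)$ edges.

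No remaining path joins two different hubs. Each component therefore lies within three links and has volume at most $18gn_0\le\mathrm{Vol}(S)/2$. The boundaries of the components in $G_S$ have total size at most twice the number of deleted edges. By averaging, some component has conductance at most $30\eta^{1/3}$.

*Satisfiable case.* Let $S$ be the union of the copies of $R$. It contains all hubs, so $|S|\ge Mg^2\ge n/n_0\ge n^{1-\varepsilon}$.

Fix $T\subseteq S$. Write $g^3\xi_f$ for the number of edges of $E(T,S\setminus T)$ in link $f$, and put $\xi=\sum_f\xi_f$. Let $\theta_{f,j}$ be the fraction of the $g^2$ vertices of $S$ in layer $j$ of link $f$ that belong to $T$. By $g$-regularity,

$$\sum_j|\theta_{f,j}-\theta_{f,j+1}|\le\xi_f. \tag{5}$$

In the entry valve of $f$, let $a_i$ and $b_j$ be the fractions of $I_i$ and $O_j$ that lie in $T$. The vertex of $C_{ij}$ meets either $g(a_i+b_j)$ or $g(2-a_i-b_j)$ cut edges. Both numbers are at least $g\,(a_i(1-b_j)+b_j(1-a_i))$. Summing over the cells gives

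$$\xi_f\ge\theta_{f,0}(1-\theta_{f,2})+\theta_{f,2}(1-\theta_{f,0})\ge\min\{\theta_{f,0},1-\theta_{f,0}\}. \tag{6}$$

By (5) and (6), there is $c_f\in\{0,1\}$ with $|\theta_{f,j}-c_f|\le2\xi_f$ for all $j$.

Color each hub 0 or 1 by rounding the fraction of it that lies in $T$. If a hub of $f$ has a color other than $c_f$, then $\xi_f\ge1/4$. This has two consequences. Every $\theta_{f,j}$ is within $6\xi_f$ of the color of either hub of $f$. Also, at most $4\xi$ links join hubs of different colors.

Let $c$ be the majority color. By the expansion of $H$, at most $4\xi/\kappa$ hubs have the other color, and they meet at most $12\xi/\kappa$ links. Therefore

$$\sum_{f,j}|\theta_{f,j}-c|\le(\ell+1)(6+12/\kappa)\,\xi .$$

Multiplied by $6g^3$, the left side is at least $\mathrm{Vol}(T)$ if $c=0$, and at least $\mathrm{Vol}(S\setminus T)$ if $c=1$. The cut has $g^3\xi$ edges, so

$$\phi(S)\ge\frac1{6(6k+7)(6+12/\kappa)}\ge\frac{c_1}k.\qquad\square$$

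### Proof of Corollary 3.8

*Proof.* Apply Theorem 3.7 with $\varepsilon/3$ in place of ε. Take $k=\lfloor c_1/\gamma\rfloor$ and $K=gn^{1-\varepsilon/3}$.

If the formula is satisfiable, the promise holds. A valid output has at least $n^{2\varepsilon/3}/6\ge n^{\varepsilon/3}$ vertices, and by (2) it has $\lambda\ge\frac12\exp(-2c/\gamma)$. If the formula is unsatisfiable, every set of that size has $\lambda\le60\cdot2^{-\alpha k/39}$. For small enough $c$ and $\gamma_1$, the first bound exceeds the second. Checking the size and spectral gap of the output then decides satisfiability.

For the spectral statement, take $k=\lfloor c_1/\sqrt{2\tau}\rfloor$. The promise follows from (2), and the rest of the argument is the same. □

### Proof of Lemma 4.2

*Proof.* For each $i$, the vector $(y^P_i)_P$ is a nonnegative unit vector. Hence $s_e\le2$ and $q_i\in[0,2]$.

Charge the edges of each split to the vertices on its side of smaller volume, at most $\sqrt{2\lambda_0}\,d_i$ to vertex $i$. The volume of the part containing $i$ at least halves with each charge, and only parts of volume above $\mathrm{Vol}(U_j)/B$ are split. So $i$ is charged at most $1+\log_2B$ times in $U_j$. It follows that at most $\rho\,\mathrm{Vol}(U_j)$ edges join different parts of $U_j$.

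The curve $s\mapsto(\chi(s-j))_{j\in\mathbb Z}$ is a concatenation of quarter circles and has speed $\pi/2$. For $e=ii'$ with $\Delta_e=|h_i-h_{i'}|$, this gives

$$s_e\le\frac{\pi^2\Delta_e^2}{4W^2}+2\,\big|\{j: e\text{ joins different parts of }U_j\}\big|.$$

Multiply by $\exp(\min\{h_i,h_{i'}\})$ and sum over the edges. For the first term, use $\Delta^2\exp(-\Delta)\le4\exp(-2)$ and $\sum_{ii'\in E}\exp(\max\{h_i,h_{i'}\})\le\Phi$. For the second, use that $h$ varies by at most $2W$ within a window and that $\sum_jw(U_j)\le2\Phi$. We obtain

$$\sum_id_ie^{h_i}q_i\le\Big(\frac{\pi^2\exp(-2)}{W^2}+4\rho\exp(2W)\Big)\Phi\le\Big(\frac\tau8+\frac\tau8\Big)\Phi .$$

A final part $P$ of $U_j$ with volume above $K/2$ has $\mathrm{Vol}(P)\le\mathrm{Vol}(U_j)/B$. Hence $w(P)\le e^{2W}w(U_j)/B\le\Phi/Q$. Fill bins greedily, starting a new one when the weights of the parts in the current one sum to at least $\Phi/Q$. Each bin has weight at most $2\Phi/Q$. The weights of all parts sum to at most $2\Phi$, so there are at most $2Q+1\le3Q$ bins. □

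### Proof of Lemma 4.3

*Proof.* Suppose first that every final part $P$ has $\mathrm{Vol}(P\cap S^*)\le\mathrm{Vol}(S^*)/2$. By Cauchy–Schwarz, each $y=y^P$ satisfies

$$\min_c\sum_{i\in S^*}d_i(y_i-c)^2=\sum_{i\in S^*}d_iy_i^2-\frac{\big(\sum_{i\in S^*}d_iy_i\big)^2}{\mathrm{Vol}(S^*)}\ge\frac12\sum_{i\in S^*}d_iy_i^2 .$$

Apply (1) and sum over $P$. Every edge of $E_{S^*}$ is assigned to a vertex of $S^*$, so

$$\sum_{i\in S^*}d_iq_i\ge\sum_{e\in E_{S^*}}s_e\ge\frac\tau2\mathrm{Vol}(S^*).$$

The smooth move therefore raises the degree-weighted mean of $h$ on $S^*$ by at least $\tau/8$. Since $\exp(q/4)\le1+q/3$ on $[0,2]$, Lemma 4.2 shows that it multiplies Φ by at most $1+\tau/12$. So Ψ decreases by at least $\tau/24>\tau/25$.

Otherwise some part has $\mathrm{Vol}(P\cap S^*)>\mathrm{Vol}(S^*)/2\ge K/2$, and this part lies in a bin. Boosting that bin raises the mean of $h$ on $S^*$ by at least $\beta/2$. It adds at most $Q\cdot2\Phi/Q=2\Phi$ to Φ. As $\beta\ge5$, the potential Ψ decreases by at least $\beta/2-\ln3>\beta/4$. □

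### Proof of Theorem 4.1

*Proof.* Any output has volume above $K/2$ and spectral gap at least $\lambda_0$. Suppose there is no output, and follow the moves given by Lemma 4.3 from $h=0$. Since $\Psi\ge0$, their total cost never exceeds $\Psi_0$. So every state on this sequence is processed, and the sequence continues forever. This is impossible, because each move costs at least $\tau/25$.

To bound the running time, give each move the mass $\exp(-25\cdot\mathrm{cost})$. The moves from one state have total mass at most

$$\exp(-\tau)+3Q\cdot Q^{-25/4}\le1-\frac\tau2+\frac3Q\le1-\frac\tau4 .$$

Give a sequence the product of the masses of its moves. All finite sequences together have mass at most $4/\tau$. Each sequence explored has mass at least $\exp(-25\Psi_0)$. Hence at most $(4/\tau)(\mathrm{Vol}(V)/K)^{25}$ states are processed, each with at most $2n$ splits.

Finite precision suffices. Rounding each $q_i$ to a rational within $\tau/1000$ changes Ψ by at most $\tau/2000$, which is less than the slack $\tau/24-\tau/25$. Computing the weights to within 1% when forming bins still gives at most $3Q$ bins. It replaces $\ln3$ by at most $\ln3.1$, which is still below $\beta/4$. All numbers involved thus have $\mathrm{poly}(n,1/\tau)$ bits. □
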